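# A Short Proof of Propagation of Chaos for Nonlinear Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vuckovic's 1-Wasserstein propagation of chaos theorem for nonlinear Markov chains on $\mathbf R^d$, $d\ge3$. The original argument rests on the Fournier–Guillin theorem and on a combinatorial transport equation. Ours rests on one elementary inequality, proved by merging nearby particles in pairs and inducting on their number. The resulting bound for $q$ out of $N$ particles has an explicit constant and no $q^3/N$ remainder. It gives the stated rate $N^{-1/d}$ under a moment of any order $p>d/(d-1)$. For $1<p<d/(d-1)$ we show that the stated rate is false, and the same proof gives the best possible exponent.

**Contents**

1. Introduction
2. Propagation of Chaos
3. Uniform Propagation of Chaos

## 1. Introduction

A nonlinear Markov chain of McKean type moves according to a kernel that depends on its own current law:
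$$
X_{n+1}\sim K_{\eta_n}(X_n,\bullet),\qquad \eta_n:=\mathrm{Law}(X_n).
$$
To simulate it, one runs $N$ particles and substitutes their empirical measure for the unknown law:
$$
X^i_{n+1}\sim K_{\eta^N_n}(X^i_n,\bullet),\qquad \eta^N_n:=\frac1N\sum_{i=1}^N\delta_{X^i_n}.
$$
Propagation of chaos is the statement that the joint law $\eta_n^{N,q}$ of $q$ particles approaches $\eta_n^{\otimes q}$ as $N$ grows.

Vuckovic [Vuc26] quantifies this under two hypotheses: the map $\mu\mapsto\mu K_\mu$ is Lipschitz for $\mathbf W_1$, and $\mathbf E[\|X^1_k\|^p]\le M_k^{(p)}$ for $k\le n$. Write $\tau_1(\Phi_{k,n})$ for the Lipschitz constant of the flow of laws from time $k$ to time $n$. The main theorem [Vuc26, Theorem 2.1] asserts that, for $d\ge3$ and $p>1$ with $p\neq d/(d-1)$,
$$
\mathbf W_1(\eta^{N,q}_n,\eta_n^{\otimes q})\le C_{p,d}\frac{q}{N^{1/d}}\sum_{k=0}^n\big(M_k^{(p)}\big)^{1/p}\tau_1(\Phi_{k,n})+2\frac{q^3}{N}\big(M_n^{(p)}\big)^{1/p}.\tag{1}
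$$

**Main Result.** Under the same hypotheses, Theorem 2.1 below proves (1) for every $p>d/(d-1)$, with
$$
C_{p,d}=\frac{200}{1-1/p-1/d}
$$
and without the second term. In [Vuc26, Theorem 2.2], that term is removed only under a stronger Lipschitz condition.

The restriction on $p$ is necessary: Proposition 2.2 gives a counterexample to (1) for every $1<p<d/(d-1)$. In that range, Theorem 2.1 gives the rate $N^{-(1-1/p)}$, whose exponent is optimal.

**Method.** The difficulty in (1) is the sampling error made in a single step. After symmetrization, one must bound the dual Lipschitz norm of $N$ Dirac masses with random signs.

We pair the points greedily and move the outer point of each pair onto the inner one. When $p>d/(d-1)$, this costs $\mathcal O(N^{1-1/d})$. Half as many points remain, their average $p$-th moment has not increased, and their coefficients have grown by only $\sqrt2$ in $L^2$. The worst-case expected norm $A(N)$ therefore obeys a recursion of the form
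$$
A(N)\le CN^{1-1/d}+\sqrt2\,A(N/2).
$$
The induction closes because $\sqrt2<2^{1-1/d}$ for $d\ge3$. It needs no partition of space and no truncation, and it treats all $p$ at once.

### 1.1. Related Work

**Empirical Measures.** The proof in [Vuc26] takes the one-step error from [FG15, Theorem 1]. Following [DSS13], that theorem is proved by cutting $\mathbf R^d$ into annuli and cutting each annulus into nested dyadic cells. One then builds a coupling along the cells, estimates the cell counts, and sums a double series case by case. Covering arguments of this kind go back to [Dud69]; see [BLG14, Lei20, Fou23, Jun26] for later versions. On bounded domains there are short proofs by Fourier or wavelet expansion [Klo20, BL21, Div21], but (1) concerns unbounded laws with few moments.

Lemma 2.2 below replaces this input. Its rates are known, and [Fou23] has sharper constants for i.i.d. samples. The contribution here is the proof, which is specific to $\mathbf W_1$.

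**Particle Systems.** We keep the telescoping decomposition in time that [Vuc26] takes from [DM04, (8.23)]. One point in its use needs repair. In [Vuc26] the particles are said to be conditionally i.i.d. given the previous step, which already fails for $K_\eta(x,\bullet)=\delta_x$. They are conditionally independent with different laws, so [FG15, Theorem 1] does not apply as stated. The dyadic proof was extended to such samples in [BW22, Lemma A.1]. Our argument never uses equality of the laws.

To pass from $\eta^N_n$ to $\eta_n^{N,q}$, [Vuc26] uses the combinatorial transport equation of [DM04, Proposition 8.6.1]. We instead apply Lemma 2.2 once more and randomly relabel an optimal matching. This coupling of exchangeable laws is taken from [HM14, Section 2].

**Matching and Halving.** Pairing points and discarding one from each pair is a standard device in discrepancy theory [MWW93]. The closest version to ours is [Phi13], which uses short Euclidean matchings. There, signs are chosen to cancel on each pair, whereas our coefficients are given in advance and are added.

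The pigeonhole bound on the length of a matching in a cube is classical [Ste97], as is symmetrization [LT91]. Our induction, once unrolled, is a form of chaining along a tree built on the sample. We know of no earlier use of it for empirical Wasserstein rates under a moment condition.

### 1.2. Plan of the Paper

Section 2.1 fixes notation, and Section 2.2 contains the whole proof. Section 2.3 gives the lower bounds, including the counterexample for small $p$. Section 3 records the uniform-in-time consequence.

## 2. Propagation of Chaos

### 2.1. Preliminaries

**Notation.** Fix $d\ge3$ and $p\in(1,\infty)$. The spaces $\mathbf R^d$ and $(\mathbf R^d)^q$ carry their Euclidean norms. We write $\mathbf M_p(\mu):=\int\|x\|^p\mu(\mathrm dx)$, and $\mathcal P_1(\mathbf R^d)$ for the probability measures with finite first moment. The empirical measure of $x=(x^1,\dots,x^N)$ is $m(x):=\frac1N\sum_i\delta_{x^i}$. The distance $\mathbf W_1(\mu,\nu)$ is the minimum of $\mathbf E\|Z-Y\|$ over all couplings $Z\sim\mu$, $Y\sim\nu$.

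For a finite signed measure $\rho$ with finite first moment, define the seminorm
$$
\|\rho\|_*:=\sup\{\rho(f)\ :\ f\text{ is 1-Lipschitz and }f(0)=0\}.
$$
Clearly $\|\delta_x\|_*\le\|x\|$ and $\|\delta_x-\delta_y\|_*\le\|x-y\|$.

We use two textbook facts, valid in every dimension [Vil03, Introduction and Chapter 1]. The first is Kantorovich–Rubinstein duality: $\mathbf W_1(\mu,\nu)=\|\mu-\nu\|_*$ for $\mu,\nu\in\mathcal P_1$. The second follows from Birkhoff's theorem: for $x,z\in(\mathbf R^d)^N$,
$$
\mathbf W_1(m(x),m(z))=\min_{\sigma}\frac1N\sum_{i=1}^N\|x^{\sigma(i)}-z^i\|,\tag{2}
$$
where $\sigma$ ranges over the permutations of $\{1,\dots,N\}$.

Our rates are expressed through
$$
s:=\frac1p+\frac1d,\qquad H_N:=\sum_{j=1}^Nj^{-s},\qquad \mathcal R(N):=N^{1/p-1}H_N.
$$
Comparing the sum with an integral gives
$$
\mathcal R(N)\le\begin{cases}
\frac1{1-s}\,N^{-1/d}&\text{if }p>d/(d-1),\\[2pt]
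(1+\log N)\,N^{-1/d}&\text{if }p=d/(d-1),\\[2pt]
\frac{s}{s-1}\,N^{-(1-1/p)}&\text{if }p<d/(d-1).
\end{cases}\tag{3}
$$

**Basic Constructions.** For $n\ge1$, let $K^{(n)}_\eta(x,\bullet)$ be Markov kernels on $\mathbf R^d$, jointly measurable in $(\eta,x)$. Put
$$
\Phi_n[\mu]:=\int\mu(\mathrm dx)K^{(n)}_\mu(x,\bullet),\qquad\Phi_{k,n}:=\Phi_n\circ\dots\circ\Phi_{k+1},
$$
with $\Phi_{n,n}$ the identity. Given $\eta_0$, the mean-field laws are $\eta_n:=\Phi_{0,n}[\eta_0]$.

The particles $X_0^1,\dots,X_0^N$ are i.i.d. with law $\eta_0$. Given the history $\mathcal F_{n-1}$ up to time $n-1$, they move independently according to
$$
X^i_n\sim K^{(n)}_{\eta^N_{n-1}}(X^i_{n-1},\bullet),\qquad\eta^N_{n-1}:=m(X^1_{n-1},\dots,X^N_{n-1}).\tag{4}
$$
By symmetry, the particles are exchangeable at each time. We write $\eta_n^{N,q}:=\mathrm{Law}(X^1_n,\dots,X^q_n)$.

### 2.2. Main Result

The hypotheses are those of [Vuc26, Theorem 2.1].

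**Assumption 2.1.** Fix $N\ge1$ and $n\ge0$.

- **A1.** Each $\Phi_k$ is a Lipschitz map from $(\mathcal P_1(\mathbf R^d),\mathbf W_1)$ to itself. We denote the Lipschitz constant of such a map by $\tau_1(\bullet)$.
- **A2.** $\mathbf E[\|X_k^1\|^p]\le M^{(p)}_k<\infty$ for $k=0,\dots,n$.

We begin with the inequality on which everything else depends.

**Lemma 2.1 (Halving).** *Let $x_1,\dots,x_N\in\mathbf R^d$, not necessarily distinct, and let $\xi_1,\dots,\xi_N$ be real random variables that are orthonormal in $L^2$. Then*
$$
\mathbf E\Big\|\sum_{i=1}^N\xi_i\delta_{x_i}\Big\|_*\le50\,H_N\Big(\sum_{i=1}^N\|x_i\|^p\Big)^{1/p}.
$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Both sides scale linearly under dilation of the points, and both vanish if every point is $0$. So assume $\sum_i\|x_i\|^p=1$, and put $\ell:=\lfloor N/2\rfloor$.

We claim that among any $2j$ of the points, two are within distance $4j^{-s}$. Fewer than $j$ of them have norm greater than $r:=j^{-1/p}$, so at least $j+1$ lie in the closed ball $B(0,r)$. Let $h\le2r$ be the least distance between two of these. The open balls of radius $h/2$ around them are disjoint and lie in $B(0,2r)$. Comparing volumes gives $j(h/2)^d\le(2r)^d$, that is, $h\le4j^{-s}$.

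Apply the claim for $j=\ell,\ell-1,\dots,1$, each time removing the pair found. After relabelling,
$$
\|x_{2j-1}-x_{2j}\|\le4j^{-s}\quad\text{and}\quad\|x_{2j}\|\le\|x_{2j-1}\|\qquad(1\le j\le\ell).
$$
In particular, $\sum_{j\le\ell}\|x_{2j}\|^p\le1/2$. The variables $\zeta_j:=(\xi_{2j-1}+\xi_{2j})/\sqrt2$ are again orthonormal, and
$$
\sum_{i=1}^{2\ell}\xi_i\delta_{x_i}=\sum_{j=1}^\ell\xi_{2j-1}(\delta_{x_{2j-1}}-\delta_{x_{2j}})+\sqrt2\sum_{j=1}^\ell\zeta_j\delta_{x_{2j}}.
$$
Since $\mathbf E|\xi_i|\le1$, the first sum on the right has expected seminorm at most $4H_\ell$. If $N$ is odd, the unpaired term contributes at most $\|x_N\|\le1$. Applying the induction hypothesis to the last sum, we get
$$
\mathbf E\Big\|\sum_{i=1}^N\xi_i\delta_{x_i}\Big\|_*\le1+4H_\ell+50\cdot2^{1/2-1/p}H_\ell.
$$
Now $1+4H_\ell\le5H_N$, and $H_N\ge\sum_{j\le\ell}2(2j)^{-s}=2^{1-s}H_\ell$. The right side is therefore at most $(5+50\cdot2^{1/d-1/2})H_N$. As $d\ge3$, we have $2^{1/d-1/2}\le2^{-1/6}<9/10$, which closes the induction. $\square$

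**Empirical Measure Estimates.** Symmetrization turns Lemma 2.1 into a bound for independent samples.

**Lemma 2.2.** *Let $Y=(Y^1,\dots,Y^N)$ have independent components in $\mathbf R^d$. Suppose their average law $\mu:=\frac1N\sum_i\mathrm{Law}(Y^i)$ satisfies $\mathbf M_p(\mu)<\infty$. Then*
$$
\mathbf E[\mathbf W_1(m(Y),\mu)]\le100\,\mathcal R(N)\,\mathbf M_p(\mu)^{1/p}.
$$

*Proof.* Let $\widetilde Y$ be an independent copy of $Y$, so that $\mu(f)=\mathbf E[m(\widetilde Y)(f)]$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, independent of $(Y,\widetilde Y)$. Exchanging any $Y^i$ with $\widetilde Y^i$ preserves the law of $(Y,\widetilde Y)$. Hence, by duality and Jensen's inequality,
$$
\begin{aligned}
N\,\mathbf E[\mathbf W_1(m(Y),\mu)]&\le\mathbf E\Big\|\sum_i(\delta_{Y^i}-\delta_{\widetilde Y^i})\Big\|_*\\
&=\mathbf E\Big\|\sum_i\varepsilon_i(\delta_{Y^i}-\delta_{\widetilde Y^i})\Big\|_*\le2\,\mathbf E\Big\|\sum_i\varepsilon_i\delta_{Y^i}\Big\|_*.
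\end{aligned}
$$
Apply Lemma 2.1 conditionally on $Y$, and then Jensen's inequality. This bounds the right side by $100H_N(N\mathbf M_p(\mu))^{1/p}$. $\square$

The Lipschitz hypothesis carries these one-step errors forward in time.

**Proposition 2.1.** *Under Assumption 2.1,*
$$
\mathbf E[\mathbf W_1(\eta^N_n,\eta_n)]\le100\,\mathcal R(N)\sum_{k=0}^n\big(M_k^{(p)}\big)^{1/p}\tau_1(\Phi_{k,n}).
$$

*Proof.* Put $\mu_0:=\eta_0$ and $\mu_k:=\Phi_k[\eta^N_{k-1}]$ for $k\ge1$, and let $\mathcal F_{-1}$ be trivial. By (4), given $\mathcal F_{k-1}$, the particles $X_k^i$ are independent with average law $\mu_k$. In particular,
$$
\mathbf E[\mathbf M_p(\mu_k)]=\frac1N\sum_i\mathbf E[\|X^i_k\|^p]\le M_k^{(p)}.
$$
Lemma 2.2, applied conditionally, and Jensen's inequality give
$$
\mathbf E[\mathbf W_1(\eta^N_k,\mu_k)]\le100\,\mathcal R(N)\big(M_k^{(p)}\big)^{1/p}.\tag{5}
$$
We have $\Phi_{0,n}[\mu_0]=\eta_n$, and $\Phi_{k,n}[\mu_k]=\Phi_{k-1,n}[\eta^N_{k-1}]$ for $k\ge1$. So, by the triangle inequality,
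$$
\mathbf W_1(\eta^N_n,\eta_n)\le\sum_{k=0}^n\mathbf W_1\big(\Phi_{k,n}[\eta^N_k],\Phi_{k,n}[\mu_k]\big)\le\sum_{k=0}^n\tau_1(\Phi_{k,n})\,\mathbf W_1(\eta^N_k,\mu_k).
$$
Take expectations and use (5). $\square$

**Propagation of Chaos.** A second use of Lemma 2.2 takes us from the empirical measure to the law of $q$ particles.

**Lemma 2.3 (Tensorization).** *Let $X=(X^1,\dots,X^N)$ be exchangeable with $\mathbf E[\|X^1\|^p]\le M<\infty$, and let $\nu\in\mathcal P_1(\mathbf R^d)$. For $1\le q\le N$,*
$$
\mathbf W_1\big(\mathrm{Law}(X^1,\dots,X^q),\nu^{\otimes q}\big)\le q\,\mathbf E[\mathbf W_1(m(X),\nu)]+100\,q\,\mathcal R(N)M^{1/p}.
$$

*Proof.* Fix $x\in(\mathbf R^d)^N$. Draw $(Z^i,Y^i)_{i\le N}$ i.i.d. from an optimal coupling of $m(x)$ and $\nu$. Let $\sigma$ be the lexicographically first minimizer in (2) with $z=Z$. Let $\pi$ be a uniform permutation independent of $(Z,Y)$.

Then $\sigma\circ\pi$ is uniform, and $(Y^{\pi(1)},\dots,Y^{\pi(q)})$ has law $\nu^{\otimes q}$. Thus, for any 1-Lipschitz $f$ on $(\mathbf R^d)^q$,
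$$
\begin{aligned}
\mathbf E[f(x^{\pi(1)},\dots,x^{\pi(q)})]-\nu^{\otimes q}(f)
&\le\sum_{i=1}^q\mathbf E\|x^{\sigma(\pi(i))}-Y^{\pi(i)}\|\\
&=\frac qN\sum_{i=1}^N\mathbf E\|x^{\sigma(i)}-Y^i\|\\
&\le q\,\mathbf E[\mathbf W_1(m(x),m(Z))]+q\,\mathbf W_1(m(x),\nu)\\
&\le100\,q\,\mathcal R(N)\,\mathbf M_p(m(x))^{1/p}+q\,\mathbf W_1(m(x),\nu).
\end{aligned}
$$
The third line is the triangle inequality through $Z^i$, and the last is Lemma 2.2.

Now integrate the resulting inequality in $x$ against $\mathrm{Law}(X)$. By exchangeability, the left side becomes $\mathbf E[f(X^1,\dots,X^q)]-\nu^{\otimes q}(f)$. On the right, $\mathbf E[\mathbf M_p(m(X))^{1/p}]\le M^{1/p}$ by Jensen's inequality. Taking the supremum over $f$ finishes the proof. $\square$

**Theorem 2.1.** *Let $d\ge3$ and $p>1$, and suppose Assumption 2.1 holds. Then, for every $q\in\{1,\dots,N\}$,*
$$
\mathbf W_1(\eta^{N,q}_n,\eta_n^{\otimes q})\le200\,q\,\mathcal R(N)\sum_{k=0}^n\big(M_k^{(p)}\big)^{1/p}\tau_1(\Phi_{k,n}).
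$$
*In particular, if $p>d/(d-1)$, then*
$$
\mathbf W_1(\eta^{N,q}_n,\eta_n^{\otimes q})\le\frac{200}{1-1/p-1/d}\cdot\frac q{N^{1/d}}\sum_{k=0}^n\big(M_k^{(p)}\big)^{1/p}\tau_1(\Phi_{k,n}).
$$

*Proof.* Apply Lemma 2.3 to the particles at time $n$, with $\nu=\eta_n$ and $M=M_n^{(p)}$. Bound the first term by Proposition 2.1. Since $\tau_1(\Phi_{n,n})=1$, the second term equals the $k=n$ summand of that bound. The final statement follows from (3). $\square$

**Remark 2.1.** In [Vuc26, Assumption R3], the Lipschitz condition is relaxed to the one-sided estimate $\mathbf W_1(\Phi_k[\mu],\Phi_k[\nu])\le\tau_1(\Phi_k)[\nu]\,\mathbf W_1(\mu,\nu)$. In that case,
$$
\mathbf W_1(\eta_k^N,\eta_k)\le\mathbf W_1(\eta^N_k,\mu_k)+\tau_1(\Phi_k)[\eta_{k-1}]\,\mathbf W_1(\eta^N_{k-1},\eta_{k-1}).
$$
Iterating and using (5) proves Proposition 2.1, and hence Theorem 2.1, with $\prod_{j=k+1}^n\tau_1(\Phi_j)[\eta_{j-1}]$ in place of $\tau_1(\Phi_{k,n})$.

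### 2.3. Sharpness and Rates

This section is not needed for Theorem 2.1. It shows that the powers of $N$ in (3) cannot be improved, even for one particle after one step. The example is a kernel that writes the initial sampling error into the position of every particle.

**Proposition 2.2.** *Fix a unit vector $e$ and a law $\eta_0$ with $\mathbf M_p(\eta_0)<\infty$. For $\eta\in\mathcal P_1(\mathbf R^d)$, let*
$$
K_\eta(x,\bullet):=\delta_{\mathbf W_1(\eta,\eta_0)e},
$$
*and let $K_\eta(x,\bullet):=\delta_0$ for all other $\eta$. Then Assumption 2.1 holds for $n=1$ and every $N$, with $\tau_1(\Phi_1)\le1$ and $M_0^{(p)}=M_1^{(p)}=2^p\mathbf M_p(\eta_0)$. Moreover:*

1. *If $\eta_0$ is uniform on the unit ball, then*
$$
\mathbf W_1(\eta_1^{N,1},\eta_1)\ge\tfrac12(2N)^{-1/d}.
$$
2. *If $a>p$ and $\eta_0(\|x\|>t)=t^{-a}$ for all $t\ge1$, then*
$$
\mathbf W_1(\eta_1^{N,1},\eta_1)\ge\frac{(2N)^{-(1-1/a)}}{2(a-1)}.
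$$

*Proof.* The Lipschitz bound is the triangle inequality for $\mathbf W_1$. The moment bound follows from Minkowski's inequality and
$$
\|X_1^1\|=\mathbf W_1(\eta^N_0,\eta_0)\le\frac1N\sum_i\|X_0^i\|+\mathbf M_1(\eta_0).
$$
Since $\eta_1=\delta_0$, we have $\mathbf W_1(\eta_1^{N,1},\eta_1)=\mathbf E[\mathbf W_1(\eta^N_0,\eta_0)]$.

In case 1, the balls of radius $(2N)^{-1/d}$ around the initial particles carry at most half the mass of $\eta_0$. Any coupling with $\eta_0^N$ moves the remaining mass at least that far.

In case 2, put $t:=(2N)^{1/a}$ and $f(x):=(\|x\|-t)_+$. By a union bound, $\eta_0^N(f)=0$ with probability at least $1/2$. On that event,
$$
\mathbf W_1(\eta^N_0,\eta_0)\ge\eta_0(f)=\int_t^\infty u^{-a}\,\mathrm du=\frac{t^{1-a}}{a-1}.\qquad\square
$$

If $1<p<d/(d-1)$, choose $a$ strictly between $p$ and $d/(d-1)$. Then $1-1/a<1/d$, so case 2 contradicts (1) for large $N$, even if the constant may depend on the system. The kernel does not depend on $x$, so it also satisfies the linear growth condition in [Vuc26, Assumption 2.1].

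The discrepancy arises in [Vuc26, (8)], which drops the term $N^{-(p-1)/p}$ from the Fournier–Guillin bound. That term dominates in this range. Letting $a\downarrow p$ shows that the exponent $1-1/p$ given by Theorem 2.1 is optimal. At $p=d/(d-1)$, which [Vuc26] excludes, we do not claim that the logarithmic factor in (3) is sharp.

## 3. Uniform Propagation of Chaos

For contractive dynamics, Theorem 2.1 gives a bound that is uniform in time and linear in $q$.

**Corollary 3.1.** *Suppose Assumption 2.1 holds for every $n$, with $\tau_1(\Phi_k)\le\tau^\star<1$ and $M_k^{(p)}\le M^{(p)}_\star$ for all $k$. Then, for $1\le q\le N$,*
$$
\sup_{n\ge0}\mathbf W_1(\eta^{N,q}_n,\eta_n^{\otimes q})\le\frac{200\,\big(M_\star^{(p)}\big)^{1/p}}{1-\tau^\star}\;q\,\mathcal R(N).
$$

*Proof.* Insert $\tau_1(\Phi_{k,n})\le(\tau^\star)^{n-k}$ in Theorem 2.1 and sum the geometric series. $\square$
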